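# Sharp Maximal Inequalities for Fractional Noise Injection in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected supremum of a noisy optimizer measures how far it explores. For the $d$-dimensional fractional Ornstein–Uhlenbeck process with Hurst parameter $H$, Lucchi, Proske, Orvieto, Bach and Kersting placed this quantity between multiples of $H^{-1/2}$ and $d^2H^{-1/2}$. We give an elementary formula for it, up to an additive error $O(\sqrt{\log(2d/H)})$. The formula holds for all $d$, all $H\in(0,1)$ and every Lipschitz drift, with an error constant depending only on the Lipschitz constant. Its value has order $\sqrt d+H^{-1/2}$, so it determines the leading constant whenever $d+1/H\to\infty$. The order of the error is attained. For symmetric linear drifts we also prove matching bounds with absolute constants, for every spectrum and time horizon.

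## 1 Introduction

Random perturbations help gradient methods leave saddle points [2], and correlating the perturbations changes which minima are found [3]. Lucchi et al. [1] proposed fractional Brownian motion as a model of correlated perturbations. They measured exploration by the expected supremum of the solution of $\mathrm dX_t=AX_t\,\mathrm dt+\mathrm dB^H_t$ in $\mathbb R^d$. Their main result has the form

$$
\frac{c_A}{\sqrt H}\le \mathbb E\sup_{t\in[0,1]}\|X_t-\mathbb EX_t\|\le \frac{C_A\,d^2}{\sqrt H}.
$$

The lower bound assumes $H<1/2$ and a condition on a diagonal entry of $e^{tA}A$. They left open the dependence on $d$, and suggested non-quadratic objectives as a further direction. Both matter in machine learning, where dimensions are large and gradients are nonlinear.

**Contribution.** We close the gap, including the leading constant, for every Lipschitz drift (Theorems 1 and 2). The drift enters the answer only through the largest one-time variance. For the process of [1], this variance is explicit when $H$ is small (Corollary 3). For example, for a convex quadratic objective with bounded Hessian and $H=1/d$, the bounds above have orders $d^{1/2}$ and $d^{5/2}$, while we obtain

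$$
\sqrt{2ed}+O(\sqrt{\log d}).
$$

We show that our uniform error term cannot be reduced in order (Proposition 4). Finally, for symmetric $A$ we determine the dependence on the spectrum and on the time horizon (Theorem 5).

## 2 Related work

**Scalar fractional Brownian motion.** Borovkov et al. [4] showed that $\mathbb E\sup_{[0,1]}B^H$ has order $H^{-1/2}$ as $H\to0$. The constant was later bounded above by $1.695$ [5] and below by $2/\sqrt\pi$ [6]. The scalar case is one endpoint of our formula. Our subject is the interaction of $H$ with the dimension and the drift, and we do not pursue finer scalar expansions.

**Ornstein–Uhlenbeck processes.** For $H=1/2$, scalar maximal inequalities appear in [7], Hilbert-valued processes in [8], and high-dimensional exit times in [9]. A theorem of Fernique on stationary vector-valued Gaussian processes separates a one-time term from a scalar supremum; see [10]. Theorem 5 is an explicit result of that type. We know of no earlier determination of the leading constant jointly in $d$ and $H$, even without drift.

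**Hierarchical Gaussian fields.** Small Hurst parameters are related to log-correlated fields [11]. Our proofs borrow several ideas from that area and from spin glasses. The decomposition into triangular kernels is familiar from multifractal processes [12]. The resulting tree resembles the continuous random energy model [13] and branching Brownian motion with decreasing variance [14]. As for those models, the lower bound uses second moments. The upper bound uses iterated exponential moments, in the spirit of Guerra's bound [15]. The maximal norm of branching Brownian motion in fixed dimension is treated in [16]. In our problem the dimension contributes at leading order.

## 3 Background

**Fractional Brownian motion.** Let $B=B^H$ have $d$ independent coordinates, each a continuous centered Gaussian process with covariance $\frac12(t^{2H}+u^{2H}-|t-u|^{2H})$. It is self-similar: $(B_{at})_t$ has the law of $(a^HB_t)_t$.

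**Perturbed gradient flow.** For $\xi\in\mathbb R^d$ and an $L$-Lipschitz map $F:\mathbb R^d\to\mathbb R^d$, let

$$
X_t=\xi+\int_0^tF(X_u)\,\mathrm du+B_t. \tag{1}
$$

Taking $F=-\nabla f$ gives the continuous-time version of the algorithm fPGD of [1]. Taking $F(x)=Ax$ gives the fractional Ornstein–Uhlenbeck (fOU) process. With $\|\cdot\|$ the Euclidean norm, put

$$
\tilde X_t=X_t-\mathbb EX_t,\qquad S=\sup_{t\in[0,1]}\|\tilde X_t\|,\qquad V=\max_{t\in[0,1]}\mathbb E\|\tilde X_t\|^2 .
$$

Let $K\ge1$ be a Lipschitz constant of the map $B\mapsto X$ for the supremum norm on $[0,1]$. By Gronwall's inequality, $K=e^L$ is always allowed. For symmetric $A\preceq0$ one may take $K=2+\log(1+L)$, because $\|Ae^{uA}\|_{\rm op}\le\min(L,1/u)$.

## 4 Analysis

### 4.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines. Constants in $O_L(\cdot)$ depend only on $L$. Set

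$$
b=\sqrt{2/H},\qquad \rho=\sqrt{(V-d/2)_+},\qquad \Lambda=10\log\frac{2dK(1+L)}{H},
$$

and define

$$
\boxed{\;\mathcal M(V)=\sqrt{V+b\rho}\;\exp\left(\frac b2\int_\rho^\infty\frac{\mathrm dw}{w^2+bw+d/2}\right).\;} \tag{2}
$$

All proofs are in Appendix A.

### 4.2 Lipschitz drift

**Theorem 1 (Upper bound).** *For all $d\ge1$, $H\in(0,1)$ and $L$-Lipschitz $F$,*

$$
\mathbb ES\le\mathcal M(V)+CK\sqrt\Lambda .
$$

**Theorem 2 (Lower bound).** *Under the same assumptions,*

$$
\mathbb ES\ge\mathcal M(V)-C(K+\sqrt\Lambda).
$$

For fixed $L$, the quantity $\mathcal M(V)$ has order $\sqrt d+H^{-1/2}$ (see Appendix A.1). Thus

$$
\mathbb ES=\mathcal M(V)+O_L\big(\sqrt{\log(2d/H)}\big),
$$

and $\mathbb ES/\mathcal M(V)\to1$ as $d+1/H\to\infty$, uniformly over $F$ and $\xi$. No relation between $d$ and $H$ is needed.

**Corollary 3 (fOU process).** *Let $F(x)=Ax$ with $\|A\|_{\rm op}\le L$. Put $V_A=\frac12\big(d+\max_{t\in[0,1]}\|e^{tA}\|_{\rm F}^2\big)$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Then*

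$$
\mathbb ES=\big(1+O_L(H\log(2/H))\big)\,\mathcal M(V_A)+O_L\big(\sqrt{\log(2d/H)}\big).
$$

**Example 1 (Convex quadratics).** If $A+A^\top\preceq0$, then $V_A=d$. With $\zeta=(dH)^{-1/2}$, evaluating the integral gives

$$
\mathcal M(d)=\sqrt{d(1+\zeta)}\,\exp\left(\frac\zeta2\cdot\frac{\arccos\zeta}{\sqrt{1-\zeta^2}}\right). \tag{3}
$$

The last fraction is read as $1$ for $\zeta=1$, and as $\operatorname{arcosh}\zeta/\sqrt{\zeta^2-1}$ for $\zeta>1$. Expression (3) is asymptotic to $\sqrt d$ as $dH\to\infty$, equals $\sqrt{2ed}$ at $dH=1$, and is asymptotic to $\sqrt{2/H}$ as $dH\to0$.

**Proposition 4 (Tightness of the error).** *There is an absolute constant $\kappa>0$ such that, for $F=0$, $d=\lceil e^{\kappa/H}\rceil$ and all small $H$,*

$$
\mathcal M(V)-\mathbb ES\ge c\sqrt{\log(2d/H)} .
$$

**Remark 1 (Exit times and exploration).** Gaussian concentration gives

$$
\mathbb P\big(|S-\mathcal M(V)|>CK\sqrt\Lambda+Kx\big)\le2e^{-x^2/2},\qquad x\ge0 .
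$$

So $\mathcal M(V)$ is the threshold radius for leaving a tube around the mean path by time $1$. We will also see that $\sqrt V\le\mathcal M(V)\le\sqrt V+b$ and $V\ge d/(1+L)^2$. In high dimension, the supremum therefore exceeds $\sqrt V$ at leading order only when $H=O(1/d)$.

**Remark 2 (Other horizons and noise levels).** If the noise in (1) is $\sigma B$, then $X_{Tt}/(\sigma T^H)$ solves an equation of the form (1) with Lipschitz constant $LT$. The theorems thus apply on every finite interval.

### 4.3 Symmetric linear drift

The error terms above grow with $L$. For quadratic objectives, the next result is uniform in the drift, including stiff and unstable directions.

**Theorem 5 (Arbitrary spectrum).** *Let $F(x)=Ax$, where $A$ is symmetric with eigenvalues $\lambda_1,\dots,\lambda_d$. For $T>0$ put $\tau_i=\min(T,1/|\lambda_i|)$, $\tau=\max_i\tau_i$ and $\nu=\log(T/\tau)$. For all $H\in(0,1)$,*

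$$
\mathbb E\sup_{t\in[0,T]}\|\tilde X_t\|\asymp
\Big(\sum_{i=1}^d\tau_i^{2H}e^{2T(\lambda_i)_+}\Big)^{1/2}
+\tau^H\Big(\frac1{\sqrt H}+\min\{\sqrt\nu,\ \nu\sqrt{1-H}\}\Big),
$$

*where $\asymp$ means that the ratio lies between two positive absolute constants.*

## 5 Conclusion

Formula (2) reduces the expected supremum of a fractionally perturbed flow to a one-time variance. It identifies $dH$ as the parameter that decides whether anticorrelation enlarges the explored region at leading order. Our results concern continuous time and isotropic noise. Corresponding formulas for a fixed step size or for anisotropic noise are not addressed here.

## Appendix A: Analysis

### A.1 Preliminaries

**Gaussian tools.** We use the following standard facts [17, 18].

**(G1) Concentration.** Let $Y$ be a centered vector-valued Gaussian process, continuous on a compact interval or indexed by a finite set, with $\operatorname{Cov}(Y_t)\preceq\sigma^2I$. If $\phi$ is a $\kappa$-Lipschitz function of $Y$ in the supremum norm, then $\mathbb Ee^{\theta(\phi-\mathbb E\phi)}\le e^{\theta^2\kappa^2\sigma^2/2}$ for all real $\theta$. In particular $\operatorname{Var}\phi\le\kappa^2\sigma^2$. Any $n$ such variables satisfy

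$$
\big\|\max_i|\phi_i-\mathbb E\phi_i|\big\|_{L^2}\le C\kappa\sigma\sqrt{\log 2n}.
$$

**(G2) Dudley and Sudakov.** If a separable real process has sub-Gaussian increments for a metric with covering numbers $\mathcal N(x)$, its expected oscillation is at most $C\int_0^\infty\sqrt{\log\mathcal N(x)}\,\mathrm dx$. If $n$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $x$, their expected maximum is at least $cx\sqrt{\log n}$.

Applying these coordinatewise gives the following bound. Let $\alpha\in(0,1)$, and let $Y$ be a centered Gaussian process in $\mathbb R^d$. Suppose $\mathbb E(Y^i_t-Y^i_u)^2\le\sigma^2(|t-u|/h)^{2\alpha}$ on each of $n$ intervals $J$ of length at most $h$. Then

$$
\Big\|\max_J\sup_{t,u\in J}\|Y_t-Y_u\|\Big\|_{L^2}\le C\sigma\sqrt{d(1/\alpha+\log n)}. \tag{4}
$$

**The radial equation.** For $r\ge0$ and $s>0$, put $q=r^2+brs+s^2d/2$ and

$$
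\Psi(r,s)=\sqrt q\,\exp\left(\frac b2\int_{r/s}^\infty\frac{\mathrm dw}{w^2+bw+d/2}\right),\qquad\Psi(r,0)=r .
$$

Differentiation gives $\partial_r\Psi=r\Psi/q$ and $\partial_s\Psi=(br+sd/2)\Psi/q$. So $\Psi(R(s),s)$ is constant along solutions of

$$
R'(s)=-b-\frac{sd}{2R(s)}. \tag{5}
$$

The solution with $R(s_0)=r>0$ exists on $[0,s_0]$, and $\Psi(r,s_0)=R(0)\ge r+bs_0$. Two solutions move closer as $s$ decreases, so $0\le\partial_r\Psi\le1$.

For $x>0$ define $\Phi(x,s)=\Psi(\sqrt{x^2-s^2d/2},s)$ when $s\le x\sqrt{2/d}$, and extend it as a constant in $s$ beyond that point. Then $\mathcal M(V)=\Phi(\sqrt V,1)$. In the first range $\partial_s\Phi=b\,\partial_r\Psi$. Hence

$$
\Phi(x,0)=x,\qquad 0\le\Phi(x,s')-\Phi(x,s)\le b(s'-s)\quad(s\le s'). \tag{6}
$$

The function $\Phi$ is nondecreasing in both variables and homogeneous of degree one. Therefore

$$
\min(1,x'/x)\le\frac{\Phi(x',s)}{\Phi(x,s)}\le\max(1,x'/x). \tag{7}
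$$

**First estimates on the process.** Write

$$
\varepsilon=e^{-\Lambda}=\Big(\frac{H}{2dK(1+L)}\Big)^{10},\qquad v_t=\|\tilde X_t\|_{L^2},\qquad v=\sqrt V,\qquad\mathcal M=\mathcal M(V).
$$

By (6), $v\le\mathcal M\le v+b$. Comparing $X$ with the noiseless solution and using (4) gives

$$
v\le\|S\|_{L^2}\le CK\sqrt{d/H},\qquad\text{so}\qquad\sqrt\varepsilon\,\mathcal M\le C. \tag{8}
$$

We have $\tilde X_t=B_t+\int_0^tG_u\,\mathrm du$, where $G_u=F(X_u)-\mathbb EF(X_u)$. Moreover $\|G_u\|_{L^2}\le\|F(X_u)-F(\mathbb EX_u)\|_{L^2}\le Lv_u$. Thus

$$
|v_t-\sqrt d\,t^H|\le L\int_0^tv_u\,\mathrm du\le Lvt. \tag{9}
$$

It follows that $\sqrt d/(1+L)\le v\le e^L\sqrt d$. Also $\mathcal M\ge b\min(1,v\sqrt{2/d})\ge b/(1+L)$. So $\mathcal M$ has order $\sqrt d+H^{-1/2}$ for fixed $L$.

### A.2 Lipschitz drift

#### A.2.1 Decomposition into scales

Assume $H<1/4$. For a bounded interval $J\subset(0,\infty)$, let $Z^J$ be a stationary centered Gaussian process with $d$ independent coordinates, each with covariance

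$$
H(1-2H)\int_J(1-|t|/r)_+\,r^{2H-1}\,\mathrm dr .
$$

This is a covariance because the triangular kernel is positive definite. A coordinate increment over time $t$ has variance

$$
2H(1-2H)\int_J\min(|t|/r,1)\,r^{2H-1}\,\mathrm dr. \tag{10}
$$

For $J=(0,\infty)$, expression (10) equals $|t|^{2H}$. For $J\subset(\eta,\infty)$ it is at most $\eta^{2H}|t|/\eta$.

Fix $\delta\in(0,1]$. We can therefore realize

$$
B_t=Z_t-Z_0+U_t,\qquad Z=Z^{(0,\delta]} .
$$

Here $U$ is an independent continuous Gaussian process with $U_0=0$, whose increments are given by (10) with $J=(\delta,\infty)$. Restrictions of $Z$ to sets at distance at least $\delta$ are independent. Each coordinate of $Z$ has variance $s_0^2/2$, where

$$
s_0=\sqrt{1-2H}\,\delta^H .
$$

Let $I$ be an interval of length $\varepsilon\delta$. For an integer $N\ge2$, put

$$
\ell=\log N,\qquad\delta_k=\delta N^{-k},\qquad s_k=s_0e^{-kH\ell},\qquad\sigma_k^2=\tfrac12(s_{k-1}^2-s_k^2).
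$$

Write $Z=Z^1+\dots+Z^n+Z^{(0,\delta_n]}$ with independent summands, where $Z^k=Z^{(\delta_k,\delta_{k-1}]}$. The layer $Z^k$ has coordinate variance $\sigma_k^2$ and dependence range $\delta_{k-1}$.

Partition $I$ into $N^k$ equal cells at level $k$. Let $\pi_kt$ be the left endpoint of the cell containing $t$, and set $W^n_t=\sum_{k=1}^nZ^k_{\pi_kt}$.

**Lemma 6.** *Uniformly in $N$, we have $\limsup_{n\to\infty}\big\|\sup_{t\in I}\|Z_t-W^n_t\|\big\|_{L^2}\le C$.*

*Proof.* Apply (4) to layer $k$ on its $N^k$ cells, with $\alpha=1/2$ and $\sigma^2=\varepsilon\delta_k^{2H}$. The errors from all layers sum to at most

$$
C\sqrt{d\varepsilon}\sum_{k\ge1}e^{-kH\ell}\sqrt{k\ell}\le C\sqrt{d\varepsilon}\,H^{-3/2}\le C .
$$

For $Z^{(0,\delta_n]}$, use (G1) at the endpoints of the level-$n$ cells and (4) with $\alpha=H$ inside them. Its supremum has $L^2$ norm at most $C\delta_n^H\sqrt{d(1/H+n\ell)}$, which tends to zero. ∎

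The next lemma replaces the drift, on a short window, by an independent starting point.

**Lemma 7.** *Let $a\in(0,1]$, $\delta=\varepsilon a$ and $I_a=[a-\varepsilon\delta,a]$. Then $s_0^2d\le v^2$. There is a random vector $Y$, independent of $Z|_{I_a}$, such that*

$$
\Big\|\sup_{t\in I_a}\|\tilde X_t-Y-Z_t\|\Big\|_{L^2}\le C\sqrt\varepsilon\,v\le C .
$$

*Consequently $w=(\mathbb E\|Y\|^2+s_0^2d/2)^{1/2}$ satisfies $|w-v_a|\le C\sqrt\varepsilon\,v$.*

*Proof.* By (9) at $t=\varepsilon$, and since $\varepsilon L\le H$,

$$
v^2\ge d\,\varepsilon^{2H}(1+\varepsilon L)^{-2}\ge(1-2H)\,d\,\varepsilon^{2H}\ge s_0^2d .
$$

Set $Y=U_a-Z_0+\int_0^{a-2\delta}G_u\,\mathrm du$. This is a function of $U$ and $Z|_{[0,a-2\delta]}$, so it is independent of $Z|_{I_a}$. For $t\in I_a$,

$$
\tilde X_t-Y-Z_t=U_t-U_a+\int_{a-2\delta}^tG_u\,\mathrm du .
$$

By (4), the supremum of its norm is at most $C\sqrt{d\varepsilon}\,\delta^H+2\varepsilon Lv\le C\sqrt\varepsilon\,v$ in $L^2$. This is bounded by (8). Finally, $w=\|Y+Z_a\|_{L^2}$. ∎

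#### A.2.2 Upper bound

**Lemma 8.** *Let $Y$ be independent of $Z|_I$. If $r>0$ satisfies $r^2\ge\max(\mathbb E\|Y\|^2,\ s_0^2d/2)$, then*

$$
\mathbb E\sup_{t\in I}\|Y+Z_t\|\le\Psi(r,s_0)+C .
$$

*Proof.* Take $N=2$. We may assume that $Y$ is independent of all the layers.

*Choice of weights.* Let $R$ solve (5) with $R(s_0)=r$, and write $\Psi=R(0)$. Define

$$
\gamma(s)=\exp\Big(-\int_0^s\frac{b}{R(u)}\,\mathrm du\Big),\qquad\mu(s)=\frac{b\,\gamma(s)}{2sR(s)} .
$$

Then $\gamma'=-2s\mu$. Since $R(s)^2\ge r^2\ge s^2d/2$,

$$
\frac{\mu'}{\mu}=\frac{sd}{2R^2}-\frac1s\le0 .
$$

Thus $\mu$ is nonincreasing, and $\gamma$ is convex as a function of $s^2$. Next, $(R^2/\gamma)'=-(sd+bR)/\gamma$ and $bR/\gamma=1/(Hs\mu)$. Hence

$$
\Psi^2=\frac{r^2}{\gamma(s_0)}+\int_0^{s_0}\Big(\frac{sd}{\gamma(s)}+\frac1{Hs\mu(s)}\Big)\mathrm ds. \tag{11}
$$

Put $\gamma_k=\gamma(s_k)$ and $\mu_k=(\gamma_k-\gamma_{k-1})/(2\sigma_k^2)$. The number $\mu_k$ is a weighted average of $\mu$ over $[s_k,s_{k-1}]$, so $\mu(s_{k-1})\le\mu_k\le\mu_{k+1}$. For $g\sim N(0,\sigma_k^2I_d)$, completing the square gives

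$$
\frac1{\mu_k}\log\mathbb E\,e^{\mu_k\|x+g\|^2/\gamma_k}=\frac{\|x\|^2}{\gamma_{k-1}}+\frac d{2\mu_k}\log\frac{\gamma_k}{\gamma_{k-1}}. \tag{12}
$$

*Recursion on the tree.* Fix $n$. For a level-$k$ cell $J$, put $M_J(x)=\max_{t\in J}\|x+W^n_t-W^k_t\|^2/\gamma_n$. We claim that for $0<\theta\le\mu_{k+1}$,

$$
\frac1\theta\log\mathbb Ee^{\theta M_J(x)}\le\frac{\|x\|^2}{\gamma_k}+\sum_{j=k+1}^n\Big(\frac d{2\mu_j}\log\frac{\gamma_j}{\gamma_{j-1}}+\frac{\log2}{\mu_j}\Big). \tag{13}
$$

For $k=n$ this is an equality. To pass from level $k$ to level $k-1$, take $\theta=\mu_k$ and bound the exponential of the maximum over the two children by the sum of the two exponentials. Condition on $Z^k$ and apply (13) to each child, which is allowed because $\mu_k\le\mu_{k+1}$. Then apply (12). Smaller values of $\theta$ follow from Jensen's inequality.

*Summation.* On $[s_j,s_{j-1}]$, convexity gives $\gamma(s)\le\hat\gamma(s):=\gamma_j-\mu_j(s^2-s_j^2)$. Therefore

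$$
\frac d{2\mu_j}\log\frac{\gamma_j}{\gamma_{j-1}}=\int_{s_j}^{s_{j-1}}\frac{sd}{\hat\gamma(s)}\,\mathrm ds\le\int_{s_j}^{s_{j-1}}\frac{sd}{\gamma(s)}\,\mathrm ds .
$$

For $j\ge2$, monotonicity of $\mu$ gives

$$
\frac{\log2}{\mu_j}\le\int_{s_{j-1}}^{s_{j-2}}\frac{\mathrm ds}{Hs\mu(s)} .
$$

For $j=1$, note that $(R/\gamma)'\le0$, so $r/\gamma_0\le\Psi$. Hence $(\log2)/\mu_1\le2s_0r/(b\gamma_0)\le2\Psi$.

Now use (13) at $k=0$, Jensen's inequality and $\gamma_n\le1$, and average over $x=Y$. By (11),

$$
\mathbb E\max_{t\in I}\|Y+W^n_t\|^2\le\Psi^2+2\Psi\le(\Psi+1)^2 .
$$

Lemma 6 finishes the proof. ∎

**Proof of Theorem 1.** First let $H<1/4$. For $a\in(0,1]$, Lemma 7 allows us to apply Lemma 8 with $r^2=(1+C\sqrt\varepsilon)^2v^2-s_0^2d/2$. By (6)–(8),

$$
\mathbb E\sup_{I_a}\|\tilde X_t\|\le\Phi\big((1+C\sqrt\varepsilon)v,s_0\big)+C\le\mathcal M+C .
$$

Take $a=(1-\varepsilon^2)^j$ for $0\le j\le\lceil\Lambda/(H\varepsilon^2)\rceil$. These windows cover $[\varepsilon^{1/H},1]$, and there are at most $e^{C\Lambda}$ of them. On $[0,\varepsilon^{1/H}]$, the expected supremum is at most $C\varepsilon\sqrt{d/H}+\varepsilon Lv\le C$. Each of these suprema is a $K$-Lipschitz function of $B$, so (G1) proves the claim.

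Now let $H\ge1/4$, and split $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal intervals. By (G1), the expected maximum of $\|\tilde X_t\|$ over their endpoints is at most $v+CK\sqrt\Lambda$. By (4), the oscillation of $B$ within the intervals adds at most $C\varepsilon^{1/4}\sqrt{d\Lambda}\le C\sqrt\Lambda$. Since $\|G_u\|\le L(S+\mathbb ES)$, the drift adds at most $2\varepsilon L\,\mathbb ES\le C$. We conclude using $v\le\mathcal M$. ∎

#### A.2.3 Lower bound

Since $\Lambda>4$, the condition $H\Lambda\le1$ implies $H<1/4$.

**Lemma 9.** *If $H\Lambda\le1$, then for every $y\in\mathbb R^d$,*

$$
\mathbb E\sup_{t\in I}\|y+Z_t\|\ge\Psi(\|y\|,s_0)-C\sqrt\Lambda .
$$

*Proof.* By continuity we may assume $y\ne0$. Take $N=\lceil\exp\sqrt{\Lambda/H}\rceil$. Then $N\ge1/\varepsilon$ and $\sqrt{\Lambda/H}\le\ell\le2\sqrt{\Lambda/H}$.

*Paths that move outward.* Let $\mathcal T$ be the set of the $N^n$ left endpoints at level $n\ge3$. For $t\in\mathcal T$ put

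$$
x_k(t)=y+W^k_t,\qquad g_k(t)=\frac{\langle x_{k-1}(t),Z^k_{\pi_kt}\rangle}{\sigma_k\|x_{k-1}(t)\|}.
$$

Given the earlier layers, $g_k(t)$ is standard normal. Define $m>0$ by $\mathbb P(g_k(t)\ge m)=2/N$, and set

$$
E_t=\{g_k(t)\ge m\text{ for }3\le k\le n\},\qquad D=N^{-n}\sum_{t\in\mathcal T}\frac{\mathbf 1_{E_t}}{\mathbb P(E_t)} .
$$

Then $\mathbb P(E_t)=(2/N)^{n-2}$ and $\mathbb ED=1$.

*Second moment.* If $|t-u|\ge2\delta_{k-1}$, then $|\pi_kt-\pi_ku|\ge\delta_{k-1}$. In that case $g_k(t)$ and $g_k(u)$ are independent given the earlier layers. Let $j(t,u)$ be the number of $k\in\{1,\dots,n\}$ with $|t-u|<2\delta_{k-1}$. Successive conditioning gives

$$
\mathbb P(E_t\cap E_u)\le\mathbb P(E_t)^2\,(N/2)^{(j(t,u)-2)_+}.
$$

The points of $\mathcal T$ have spacing $\varepsilon\delta_n$. For fixed $t$ and $j\ge3$, the fraction of $u$ with $j(t,u)=j$ is therefore at most $5N^{1-j}/\varepsilon\le5N^{2-j}$. Hence

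$$
\mathbb ED^2\le1+5\sum_{j\ge3}2^{2-j}=6 .
$$

By (G1), $M=\max_{t\in\mathcal T}\|x_n(t)\|$ has variance at most $1$. Put $r_k=\mathbb E[\|x_k(t)\|\mid E_t]$, which does not depend on $t$. The Cauchy–Schwarz inequality gives

$$
\mathbb EM\ge\mathbb E[DM]-\sqrt6\ge r_n-\sqrt6. \tag{14}
$$

*Radial recursion.* For fixed $t$,

$$
\|x_k\|^2=(\|x_{k-1}\|+\sigma_kg_k)^2+\sigma_k^2\chi_k^2 ,
$$

where $\chi_k$ is distributed as the length of a standard Gaussian vector in $\mathbb R^{d-1}$. By rotation invariance, all the $g_k$ and $\chi_k$ are independent. Conditioning on $E_t$ thus leaves the laws of $g_1$, $g_2$ and the $\chi_k$ unchanged. Also $(\mathbb E\chi_k)^2\ge(d-2)_+$ by (G1).

Put $m_1=m_2=0$ and $m_k=m\sigma_k$ for $k\ge3$. Jensen's inequality for the norm on $\mathbb R^2$ gives

$$
r_k\ge\sqrt{(r_{k-1}+m_k)^2+(d-2)_+\sigma_k^2}.
$$

Let $Q_k(x)=\sqrt{x^2+d\,\sigma_k^2}$ and $z_k=r_k+1+\sum_{j\le k}\sigma_j^2$, so that $z_k\le r_k+2$. For $x\ge1$ we have $Q_k(x)\le\sqrt{x^2+(d-2)_+\sigma_k^2}+\sigma_k^2$. The square root on the right is $1$-Lipschitz in $x$. It follows that

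$$
z_k\ge Q_k(z_{k-1}+m_k). \tag{15}
$$

*Comparison with the radial equation.* Let $R$ solve (5) with $R(s_0)=\|y\|$, and put $\beta_k=b(s_{k-1}-s_k)$. On $[s_k,s_{k-1}]$, equation (5) implies

$$
R(s)\ge P(s):=\sqrt{R(s_{k-1})^2+(s_{k-1}^2-s^2)d/2}.
$$

So $-R'\le b-P'$ there, and $R(s_k)\le Q_k(R(s_{k-1}))+\beta_k$. The map $Q_k$ is increasing and $1$-Lipschitz on $[0,\infty)$. By (15),

$$
R(s_k)-z_k\le\beta_k+\big(R(s_{k-1})-z_{k-1}-m_k\big)_+ .
$$

Since $R(s_0)-z_0=-1$, induction yields

$$
R(s_n)-z_n\le\beta_n+\sum_{k=2}^n(\beta_{k-1}-m_k)_+. \tag{16}
$$

The term $k=2$ is $\beta_1\le bH\ell\le C\sqrt\Lambda$. For the other terms, the Gaussian tail estimate gives $m\ge\sqrt{2\ell}\,(1-C\log\ell/\ell)$, and $\log\ell\le\log(2/H)\le\Lambda$. Furthermore,

$$
\sigma_k\ge\sqrt{H\ell}\,s_k,\qquad\beta_{k-1}\le\sqrt{2H}\,\ell\,s_k\,e^{2H\ell}.
$$

For $k\ge3$ we obtain

$$
m_k\ge e^{-2H\ell}(1-C\Lambda/\ell)_+\,\beta_{k-1}\ge(1-C\sqrt{H\Lambda})\,\beta_{k-1}.
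$$

Since $\sum_k\beta_k\le b$, the right side of (16) is at most $\beta_n+C\sqrt\Lambda$. Combine this with (14) and Lemma 6, and let $n\to\infty$. ∎

**Proof of Theorem 2.** By (G1), $\mathbb ES\ge v-K$. If $H\Lambda>1$, this suffices, because $\mathcal M\le v+\sqrt{2\Lambda}$.

Let $H\Lambda\le1$. There is $a\in[\varepsilon,1]$ with $v_a\ge(1-2\varepsilon L)v$. Indeed, if $v_t$ is maximal at a time before $\varepsilon$, then (9) shows that $a=\varepsilon$ works. Apply Lemma 7 at this $a$. Then

$$
w\ge(1-C\sqrt\varepsilon)v,\qquad s_0\ge\sqrt{1-2H}\,\varepsilon^{2H}\ge1-CH\Lambda .
$$

The variable $\|\tilde X_a-Z_a\|$ is a $(K+1)$-Lipschitz function of the Gaussian process $(B,Z)$, whose one-time covariances are at most $2I$. It differs from $\|Y\|$ by at most $C$ in $L^2$. So $\|Y\|$ has standard deviation at most $CK$, and

$$
\mathbb E\big|\|Y\|-\|Y\|_{L^2}\big|\le CK .
$$

Condition on $Y$ and apply Lemma 9. Since $\Psi$ is $1$-Lipschitz in $r$,

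$$
\mathbb ES\ge\Psi(\|Y\|_{L^2},s_0)-C(K+\sqrt\Lambda)=\Phi(w,s_0)-C(K+\sqrt\Lambda).
$$

By (6)–(8), $\Phi(w,s_0)\ge\mathcal M-C-CbH\Lambda\ge\mathcal M-C\sqrt\Lambda$. ∎

### A.3 Linear drift

#### A.3.1 The one-time variance

**Proof of Corollary 3.** We have $\tilde X_t=B_t+\int_0^tAe^{(t-u)A}B_u\,\mathrm du$. For distinct $u,u'\in(0,1]$,

$$
\big|\mathbb E[B^i_uB^i_{u'}]-\tfrac12\big|\le H\big(|\log u|+|\log u'|+\big|\log|u-u'|\big|\big).
$$

Expand the square and replace each covariance under an integral by $1/2$. The logarithms are integrable, so uniformly in $t\le1$,

$$
\begin{aligned}
v_t^2&=t^{2H}d+\operatorname{tr}(e^{tA}-I)+\tfrac12\|e^{tA}-I\|_{\rm F}^2+O_L(Hd)\\
&=(t^{2H}-\tfrac12)d+\tfrac12\|e^{tA}\|_{\rm F}^2+O_L(Hd).
\end{aligned}
$$

Thus $V\le V_A+O_L(Hd)$. The function $\|e^{tA}\|_{\rm F}^2$ is $O_L(d)$-Lipschitz on $[0,1]$. If $t_*$ maximizes it, taking $t=\max(t_*,H)$ gives $V\ge V_A-O_L(Hd\log(2/H))$. Since $V_A\ge d$, the result follows from (7) and Theorems 1 and 2. ∎

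#### A.3.2 Tightness of the error

The next lemma uses the sum-and-difference argument of Schechtman [19].

**Lemma 10.** *Let $Y$ be a continuous centered Gaussian process with independent coordinates, each of constant variance. Suppose $\|Y^i_t-Y^i_u\|_{L^2}\le\Delta(t,u)$ for all $i$, where $\Delta$ is a metric with covering numbers $\mathcal N(x)$. Then, for any $t_0$,*

$$
\mathbb E\sup_t\|Y_t\|\le\|Y_{t_0}\|_{L^2}+C\int_0^\infty\sqrt{\log\mathcal N(x)}\,\mathrm dx .
$$

*Proof.* The vectors $Y_t-Y_u$ and $Y_t+Y_u$ are uncorrelated, hence independent. Let $e$ be the direction of $Y_t+Y_u$. Factoring $\|Y_t\|^2-\|Y_u\|^2$ gives

$$
\big|\|Y_t\|-\|Y_u\|\big|\le|\langle Y_t-Y_u,e\rangle| .
$$

Given $e$, the inner product is centered Gaussian with variance at most $\Delta(t,u)^2$. Apply (G2) to $\|Y_t\|$. ∎

**Proof of Proposition 4.** Here $V=d$ and $\zeta\le1$ for small $H$. By (3),

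$$
\mathcal M\ge\sqrt{d(1+\zeta)}\ge\sqrt d+\frac1{3\sqrt H}.
$$

Put $h=d^{-1/4}$. Theorem 1 and self-similarity give, for fixed $\kappa$ and small $H$,

$$
\mathbb E\sup_{[0,1-h]}\|B_t\|\le(1-Hh)\big(\sqrt d+C\sqrt{(1+\kappa)/H}\big)\le\sqrt d .
$$

On $[1-h,1]$ we have $\|B_t\|\le\|t^{-H}B_t\|$. Lemma 10 applies to $t^{-H}B_t$ with $\Delta(t,u)=4|t-u|^H$. It bounds the expected supremum there by $\sqrt d+Ch^H/\sqrt H$. Combining the two intervals by (G1),

$$
\mathbb ES\le\sqrt d+Ce^{-\kappa/4}/\sqrt H+C .
$$

Fix $\kappa$ large. For small $H$ we then have $\mathcal M-\mathbb ES\ge1/(6\sqrt H)$ and $\log(2d/H)\le2\kappa/H$. ∎

#### A.3.3 Arbitrary spectrum

**Proof of Theorem 5.** By scaling and rotation, assume that $T=1$ and $A$ is diagonal. Call the two terms on the right side $P$ and $Q$.

*Reduction.* On the block of coordinates with $|\lambda_i|<1$, equation (1) and Gronwall's inequality give $\frac12\sup\|B\|\le\sup\|\tilde X\|\le e\sup\|B\|$. Replacing these eigenvalues by $-1$ therefore changes both sides by bounded factors. So assume $|\lambda_i|=1/\tau_i\ge1$.

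Write $\tilde X_t=Y_t-e^{tA}Y_0$, where

$$
Y^i_t=\int_{-\infty}^te^{\lambda_i(t-u)}\,\mathrm dB^i_u\quad(\lambda_i<0),\qquad
Y^i_t=-\int_t^\infty e^{\lambda_i(t-u)}\,\mathrm dB^i_u\quad(\lambda_i>0).
$$

By [20], and time reversal in the second case, $Y^i$ is stationary with spectral density

$$
c_H\frac{|x|^{1-2H}}{\lambda_i^2+x^2},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\asymp H(1-H).
$$

Its variance is $\frac12\Gamma(2H+1)\tau_i^{2H}\asymp\tau_i^{2H}$. In particular,

$$
\|Y_0\|_{L^2}+\mathbb E\sup_{t\in[0,1]}\|e^{tA}Y_0\|\le CP. \tag{17}
$$

The spectral density decreases in $|\lambda_i|$. The largest coordinate metric is thus $\tau^H\omega(|t-u|/\tau)$, where

$$
\omega(t)^2=4c_H\int_0^\infty(1-\cos tx)f(x)\,\mathrm dx,\qquad f(x)=\frac{x^{1-2H}}{1+x^2}.
$$

After dividing time by $\tau$, the time interval is $[0,e^\nu]$.

*Upper bound.* Comparison with the spectral formula for $B$ gives $\omega(t)\le t^H$. Splitting the integral at $1/t$ and $1$, and also using the variance bound, gives

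$$
\omega(t)^2\le C\min\{1,(1-H)(1+\log t)\}\qquad(t\ge1).
$$

For $t\le1$, splitting at $1$ gives $\omega(t)^2\le C(1-H)$. So the $\omega$-diameter of $[0,e^\nu]$ is at most $C\min\{1,(1-H)(1+\nu)\}^{1/2}$. Its covering numbers satisfy $\mathcal N(x)\le2e^\nu\max(1,x^{-1/H})$. The entropy integral is therefore at most $CQ/\tau^H$. Lemma 10 and (17) give $\mathbb ES\le C(P+Q)$.

*Lower bound.* The function $f$ varies by a factor of at most $8$ on every interval $[z,2z]$. Also $\int_z^{2z}(1-\cos tx)\,\mathrm dx\ge z/2$ when $z\ge4/t$. Summing over dyadic intervals and using $f(4x)\ge f(x)/64$,

$$
\omega(t)^2\ge cH(1-H)\int_{1/t}^\infty f(x)\,\mathrm dx .
$$

The range $x\ge\max(1,1/t)$ yields $\omega(t)^2\ge c(1-H)\min(t,1)^{2H}$. For $t\ge1$, the range $[1/t,1]$ yields $\omega(t)^2\ge cH(1-t^{-2(1-H)})$. Together these give

$$
\omega(t)^2\ge c\min\{1,(1-H)\log t\}\qquad(t\ge1).
$$

Consider a coordinate with $\tau_i=\tau$. Sudakov's inequality on the grid of spacing $e^{\nu/2}$ in $[0,e^\nu]$ bounds its expected supremum below by $c\tau^H\min\{\sqrt\nu,\nu\sqrt{1-H}\}$. For $H\le1/2$, the grid of spacing $2^{-1/H}$ in $[0,1]$ gives the bound $c\tau^H/\sqrt H$. For $H>1/2$, already $\mathbb E|Y^i_0|\ge c\tau^H/\sqrt H$. Hence $\mathbb E\sup_t\|Y_t\|\ge cQ$, and (17) gives

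$$
\mathbb ES\ge cQ-CP .
$$

Finally, the triangle inequality and $|\lambda_i|\ge1$ imply

$$
\|\tilde X^i_1\|_{L^2}\ge|1-e^{\lambda_i}|\,\|Y^i_0\|_{L^2}\ge c\,\tau_i^He^{(\lambda_i)_+}.
$$

By Jensen's inequality, $\mathbb ES\ge\big(\sum_i(\mathbb E|\tilde X^i_1|)^2\big)^{1/2}\ge cP$. The two lower bounds together give $\mathbb ES\ge c(P+Q)$. ∎
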